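# Interior point methods from an infeasible start: average complexity in the sign-invariant model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the average work of interior point methods which are not given a feasible point. A linear program with $m$ constraints and $d$ non negative variables has arbitrary real data, and the direction of each of its $m+d$ inequalities is chosen by an independent fair coin. Let $n=m+d+1$ and $k=\min\{m,d\}$. We show that the homogeneous self-dual algorithm of Ye, Todd and Mizuno, started at the vector of ones, reduces the gap and the residuals by a factor $\epsilon$ in an expected $O(nk(\sqrt n\ln n+\ln\ln(1/\epsilon)))$ iterations. On average, $O(nk)$ segments traverse a wide neighborhood of its whole central path, and some data require $\Omega(n^{3/2})$. We also give a primal-only algorithm with an expected $O(nk\ln^2 n)$ iterations, each solving $O(\ln n\,(\ln n+\ln\ln(1/\epsilon)))$ linear systems. Finally, we show that for a biased coin, an expected operation count polynomial in $n$ for all data would give a randomized algorithm with such a count in the worst case.

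## 1 Introduction

The steps of a path following algorithm are usually much longer than its worst case analysis predicts. Gonzaga and Cardia [11] showed how the primal step depends on the position along the central path and on the variation of the barrier function. Their motivation was to restore feasibility and centrality after a deep cut, and they also sought a primal-only predictor-corrector algorithm. In this paper we estimate the total number of steps when any number of constraints may be violated at the start.

There is no bound polynomial in the dimension alone for the worst case of the logarithmic central path [4]. We study the average in the *sign-invariant model*, where the data are fixed and each inequality is reversed with probability $1/2$.

For the simplex method this model was analyzed in two stages. Haimovich [12] and Adler [1] proved a linear bound for parametric paths with a given start. Adler, Karp and Shamir [2], Todd [20] and Adler and Megiddo [3] then proved the bound $O(\min\{m,d\}^2)$ for a complete algorithm. These proofs use a lexicographic starting vector. The vector of ones, studied by Smale [17], is harder to handle, and for general complementarity problems it leads to an exponential expected number of cones [13].

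For interior point methods, Beling and Verma [7] bounded the average number of turns of the central curve, and Dedieu, Malajovich and Shub [9] bounded its average total curvature. We use the technique of [9], which combines integral geometry with Bézout's theorem. Allamigeon, Dadush, Loho, Natura and Végh [5] bounded the iterations of a layered least squares method by lengths of parametric simplex paths. For an infeasible start, their bound refers to paths in the self-dual embedding. Average and smoothed bounds for complete algorithms are known when the entries of the data are random [6, 10]. We know of no such bound for the self-dual embedding with arbitrary data and random signs.

The obstacle is that the embedding contains the residual of the starting point, which depends on all the signs. Different sign choices therefore lead to different algebraic curves, and counting intersections on one curve gives no average. We construct a second path which respects the symmetry and stays within a polynomial factor of the central path. We count on this path and then transfer the information to the actual iterates.

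Let $n=m+d+1$, and let $r\le2\min\{m,d\}+2$ be the rank of the self-dual matrix of the problem. Our results are the following. The upper bounds need no feasibility or nondegeneracy assumption.

- An expected $O(nr)$ segments traverse a wide neighborhood of the central path of the embedding (Theorem 5.1). Hence the method of [5] finds an exact solution in an expected $O(n^{5/2}r\ln n)$ iterations.
- The algorithm of Ye, Todd and Mizuno [22] reaches accuracy $\epsilon$ in an expected $O(nr(\sqrt n\ln n+\ln\ln(1/\epsilon)))$ iterations (Theorem 5.4).
- A primal-only predictor-corrector algorithm with a step length search needs an expected $O(nr\ln^2n)$ iterations (Theorem 6.3).
- Some linear programs require an expected $\Omega(n^{3/2})$ segments. The upper bounds hold for all skew-symmetric systems, and for this class the order $n^2$ is sharp (Theorem 7.1).
- With a coin of fixed bias, the average case is as hard as the worst case for randomized algorithms, up to polynomial overhead (Theorem 7.2).

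These bounds do not improve on the quadratic pivot bound of [2, 3, 20]. For linear programs we leave a gap between $n^{3/2}$ and $n^2$. As in those references, the average includes the infeasible and unbounded instances. If $m=d$ and the data are in general position, a fraction $\binom{2d}{d}4^{-d}$ of the instances has an optimal solution, and conditioning on this event multiplies our upper bounds by $O(\sqrt n)$.

We use the notation of [11]. Products, quotients and powers of vectors are componentwise, $e$ is the vector of ones, and $Z=\operatorname{diag}(z)$. Norms are Euclidean for vectors and Frobenius for matrices, unless stated otherwise. The letter $C$ denotes absolute constants, not always the same. Arithmetic is exact, and $0<\epsilon\le0.1$.

## 2 Definitions and basic facts

Consider the problem

$$(P)\qquad \min\ c^T\xi\quad\text{s. t.}\quad A\xi\ge b,\ \ \xi\ge0,$$

with $A\in\mathbb R^{m\times d}$. Its homogeneous self-dual system is

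$$x\ge0,\quad Mx\ge0,\qquad M=\begin{pmatrix}0&A&-b\\-A^T&0&c\\b^T&-c^T&0\end{pmatrix}.\tag{1}$$

A solution with $x+Mx>0$ gives either optimal solutions of $(P)$ and its dual, or a certificate that one of them is infeasible [16, 22]. From now on $M$ may be any nonzero skew-symmetric $n\times n$ matrix, and $r$ is its rank.

**The model.** For $\sigma\in\{-1,1\}^n$ set $\Sigma=\operatorname{diag}(\sigma)$ and $M_\sigma=\Sigma M\Sigma$. The symbol $\mathbb E$ denotes the average over all $\sigma$. Reversing an inequality of $(P)$ changes the sign of one row and of the corresponding column of $M$. Since $M_{-\sigma}=M_\sigma$, this average coincides with the average over the $2^{m+d}$ choices of directions. We write $M$ for $M_\sigma$ when $\sigma$ is fixed.

**The embedding.** We use the embedding of [22] in its symmetric form [16]:

$$\mathcal F=\{(x,s,\mu)\ge0;\ \ s-\mu e=M(x-\mu e),\ \ e^Tx+e^Ts=n(1+\mu)\}.\tag{2}$$

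On $\mathcal F$ we have $x^Ts=n\mu$ and $s-Mx=\mu\rho$, where $\rho=e-Me$. Thus $\mu$ measures both the gap and the residual. The proximity measure and the wide neighborhoods are

$$\delta(x,s,\mu)=\|xs/\mu-e\|,\qquad \mathcal W(\gamma)=\{(x,s,\mu)\in\mathcal F;\ xs\ge\gamma\mu e\}.$$

The central path consists of the points with $\delta=0$ and $\mu\in(0,1]$. It starts at $(e,e,1)$ and converges to a solution of (1) with $x+Mx>0$.

**Algorithm 2.1** *Homogeneous self-dual predictor-corrector algorithm [22].*

$(x,s,\mu):=(e,e,1)$.

REPEAT

1. Solve $\hat s=M\hat x$, $\ s\hat x+x\hat s=xs$.
2. Predictor: move toward $(\hat x,\hat s,0)$ as far as possible while keeping $\delta\le1/2$.
3. Corrector, if $\mu>0$: solve $\Delta s=M\Delta x$, $\ s\Delta x+x\Delta s=\mu e-xs$, and add $(\Delta x,\Delta s)$ to $(x,s)$.

UNTIL $\mu\le\epsilon$.

The iterates remain in $\mathcal F$, and each corrector restores $\delta\le1/4$ [14, 22].

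**Lemma 2.2** *We have $\|\hat x\hat s\|\le n\mu/2$, and the predictor increases $-\ln\mu$ by at least*

$$\max\Big\{\frac1{2\sqrt n},\ \ln\frac{\mu}{4\|\hat x\hat s\|}\Big\}.$$

*Proof.* The components of $\hat x\hat s$ add up to zero and satisfy $\hat x\hat s\le xs/4$. Hence $\|\hat x\hat s\|_1\le n\mu/2$.

At the point of the segment with parameter $\theta\mu$, the product of the variables is $\theta xs+(1-\theta)^2\hat x\hat s$. For $\theta=\exp(-\tau)$, the proximity is therefore at most

$$\tfrac14+\min\{\tau^2,1\}\exp(\tau)\,\|\hat x\hat s\|/\mu.$$

This is at most $1/2$ for $\tau$ up to either of the stated values. Positivity follows by continuity. □

The next lemma lets us assume that the entries of $M$ are bounded.

**Lemma 2.3** *There is an index set $S$, independent of $\sigma$, such that exchanging $x_i$ and $s_i$ for $i\in S$ turns (2) into the embedding of a skew-symmetric matrix $M'$ with $|M'_{ij}|\le1$ and rank at most $2r$. The exchange commutes with sign changes and preserves the central path, the neighborhoods and Algorithm 2.1.*

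*Proof.* Choose $S$ maximizing the principal minor $\det M_S$, with $\det M_\emptyset=1$. The exchange maps the graph of $M$ to the graph of its principal pivot transform $M'$. This matrix is skew-symmetric because $x^Ts=0$ on the graph. Tucker's formula for its principal minors [21] gives

$$(M'_{ij})^2=\det M_{S\triangle\{i,j\}}/\det M_S\le1\qquad(i\ne j).$$

Deleting the rows and columns $S$ of $M'$ leaves a Schur complement of rank $r-|S|$. Hence $M'$ has rank at most $r+|S|\le2r$. The remaining statements hold because principal minors do not depend on $\sigma$ and the definitions are symmetric in $x_i,s_i$. □

**Lemma 2.4** *Assume that $|M_{ij}|\le1$. Let $\bar x\ge0$ and $\bar s=M\bar x+\mu q\ge0$ for some vector $q$. Then every $(x,s,\mu)\in\mathcal F$ with $\mu\le1$ satisfies*

$$\bar x^Ts+\bar s^Tx\le\mu\,(n\|\bar x\|_1+2n\|q\|_\infty).$$

*Proof.* By skew-symmetry, the left side equals $\mu(\rho^T\bar x+q^Tx)$. We have $\|\rho\|_\infty\le n$ and $e^Tx\le2n$. □

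## 3 A symmetric path

Set $\alpha=1/\mu$ and $t=\ln\alpha$. We define $z(t)>0$ and $y(t)=\mu/z(t)$ by

$$\alpha Mz=z^{-1}-z,\qquad\text{that is,}\qquad y=Mz+\mu z.\tag{3}$$

This is a central path with a Tikhonov term, of the kind studied in [23]. We call it the *symmetric path*, because the vectors $\sigma z$ associated with the different matrices $M_\sigma$ all solve the same equation (3).

**Lemma 3.1** *Equation (3) has a unique positive solution, which is analytic in $\alpha\ge0$ and satisfies $\|z\|^2=n$. Moreover:*

i) *If $t'\ge t$, then $z(t')\le2n\,z(t)$ and $y(t')\le2n\,y(t)$. Hence $|\ln z_i(t')-\ln z_i(t)|\le t'-t+\ln2n$.*

ii) *Assume that $|M_{ij}|\le1$. If $(x,s,\mu)\in\mathcal W(1/2)$ and $0<\mu\le1$, then all components of $x/z$ and $s/y$ lie in $[1/(6n^2),3n^2]$.*

*Proof.* Multiplying (3) by $z^T$ gives $\|z\|^2=n$. Uniqueness follows from the skew-symmetry of $M$ and the strict decrease of $z_i^{-1}-z_i$. The scaled Jacobian is

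$$G=I+Z^2+K,\qquad K=\alpha ZMZ,\tag{4}$$

which is nonsingular because $K$ is skew-symmetric. Both $z$ and $z^{-1}=z+\alpha Mz$ are bounded for bounded $\alpha$. Hence the solution $z=e$ at $\alpha=0$ continues analytically to all $\alpha\ge0$.

For two points of the path, (3) gives

$$z^Ty'+y^Tz'=(\mu+\mu')z^Tz'\le2n\mu,$$

which proves (i).

For (ii), apply Lemma 2.4 with $\bar x=q=z$. It gives $e^T(x/z)+e^T(s/y)\le3n^2$. The lower bounds follow from $(x/z)(s/y)\ge e/2$. □

**Velocities.** Dots denote derivatives with respect to $t$. Define

$$u=-\dot z/z,\qquad v=-\dot y/y=e-u,\qquad w=uv,\qquad g=uz=-\dot z,$$

and set $\chi=(u,g)$ and $a=\|(w,g)\|$. Differentiating (3) gives

$$Gu=e-z^2.\tag{5}$$

If $a$ vanishes at some point, then $u=0$ and $z=e$ there, and so $Me=0$. In this case the path is constant and $\chi\equiv0$. Otherwise $a$ and $u$ never vanish.

The first identity below computes the derivative $e^Tu$ of the barrier function $-\sum\ln z_i$. It is the counterpart of Lemma 3.8 in [11].

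**Lemma 3.2** *We have $\|\chi\|^2=e^Tu$ and $\|\dot\chi\|=a$. In particular, $\|\chi\|\le\sqrt n$ and $a\le3n$.*

*Proof.* Differentiating $y=Mz+\mu z$,

$$Mg=vy-\mu g-\mu z.\tag{6}$$

Multiply by $g^T$. Since $\|z\|$ is constant, $z^Tg=0$, and we get $e^Tw=\|g\|^2$. This is the first identity.

Adding (6) to its derivative,

$$M(g+\dot g)=(w-\dot u)y+\mu(g-\dot g).$$

The inner product with $g+\dot g=(w+\dot u)z$ gives

$$\|w\|^2-\|\dot u\|^2+\|g\|^2-\|\dot g\|^2=0,$$

which is the second identity. The bounds follow from $e^Tu\le\sqrt n\|u\|$ and $\|w\|\le\|u\|+\|u\|^2$. □

**Motion of the scaled subspace.** The iterates of Algorithm 2.1 may differ from $z$ by polynomial factors. To control their steps we need the motion of the whole scaled graph of $M$:

$$\Gamma_t=\{(x/z,\ s/y);\ s=Mx\}=\{(q,Kq);\ q\in\mathbb R^n\}.$$

Let $P$ be the orthogonal projection onto $\Gamma_t$, and set

$$R=2P-I,\qquad D=\operatorname{diag}(u,v),\qquad f=(\dot R,\ 24w,\ 24g),\qquad\phi=\|f\|.$$

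The subspace $\Gamma_t$ has a basis matrix $F$ with $\dot F=DF$. Hence

$$\dot P=(I-P)DP+PD(I-P),\qquad \dot R=D-RDR.\tag{7}$$

Lemma 3.2 gives $\phi\le80n$. Also $\phi>0$, because on a constant path $\dot K=\alpha M\ne0$ and so $\dot R\neq0$.

**Lemma 3.3** *If $a\le3/16$, then $\phi/4\le\|\dot f\|\le2\phi$.*

*Proof.* Let $J=2D-I$, so that $\dot R=(J-RJR)/2$ and $J^2=I-4\operatorname{diag}(w,w)$. Then

$$\ddot R=\dot D-R\dot DR-\tfrac12(\dot RJR+RJ\dot R),\qquad \dot RJR-RJ\dot R=\tfrac12(J^2R-RJ^2).$$

Hence $\ddot R=-RJ\dot R+E$, where $E=\dot D-R\dot DR-\frac14(J^2R-RJ^2)$. Since $R$ is orthogonal,

$$\|E\|\le2\sqrt2\,(\|\dot u\|+\|w\|)\le6a\le\phi/4.$$

Apart from $E$, the derivative $\dot f$ is $(-RJ\dot R,\ 24(v-u)\dot u,\ 24\dot g)$. The numbers $|u_i-v_i|=\sqrt{1-4w_i}$ lie in $[1/2,3/2]$, and $\|\dot\chi\|=a$. So the norm of this vector is between $\phi/2$ and $3\phi/2$, and the result follows. □

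## 4 Averages over the sign vectors

For a nonvanishing vector function $F$ on $t\ge0$, let $\operatorname{turn}(F)$ be the length of the spherical curve $F/\|F\|$. Set $\operatorname{turn}(F)=0$ if $F\equiv0$.

We say that a function along the paths has *degree at most $k$* if its components are given by fixed rational functions of $(\sigma z,\alpha)$, with a common denominator which does not vanish on the paths, and with numerators and denominator of degree at most $k$.

**Lemma 4.1** *Let $F$ have degree at most $k\ge1$.*

i) *If $F$ is scalar, then the average number of its isolated zeros in $t\ge0$ is at most $2kr$.*

ii) *If on each path $F$ is either nonvanishing or identically zero, then $\mathbb E\operatorname{turn}(F)\le2\pi kr$.*

*Proof.* Write $M=M_1M_2$, where $M_1$ has $r$ columns. Let $F_0$ be the numerator of $F$. Consider the following system in $(z,\eta,\alpha)\in\mathbb C^{n+r}\times\mathbb C$:

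$$z^2+z\,(M_1\eta)=e,\qquad\eta=\alpha M_2z,\qquad F_0(z,\alpha)=0.$$

Its equations have bidegrees at most $(2,0)$, $(1,1)$ and $(k,k)$ in $(z,\eta)$ and $\alpha$. By the multihomogeneous Bézout theorem [9, Theorem 5.1], the number of isolated solutions is at most the coefficient of $X^{n+r}Y$ in

$$(2X)^n(X+Y)^r(kX+kY).$$

This coefficient is $2^nk(r+1)$.

Each of the $2^n$ signed paths solves the first two groups of equations. Since $G$ is nonsingular, near a point of such a path their complex solution set is the graph of a holomorphic function of $\alpha$. An isolated zero of $F$ on a path is therefore an isolated solution of the system. Different paths lie in different orthants, and (i) follows.

Crofton's formula [9, Theorem 4.1] states that $\operatorname{turn}(F)$ is $\pi$ times the mean number of zeros of $q^TF$, for $q$ uniform on the unit sphere. For almost all $q$ these zeros are isolated on every path where $F\not\equiv0$. Thus (i) implies (ii). □

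By (5) and Cramer's rule, $u$ has degree $O(n)$. The same holds for $P$, the projection onto the graph of $K$. Since $\dot z=-uz$, a bounded number of products and derivatives preserves this order. Replacing $g$ by $\sigma g$ changes no norm or angle. We conclude that

$$\operatorname{turn}(\dot\chi),\quad\operatorname{turn}(f),\quad\text{and the number of monotonicity intervals of }\phi\quad\text{have mean }O(nr).\tag{8}$$

For the last quantity, apply Lemma 4.1(i) to $f^T\dot f$.

**Straight intervals.** Call an interval *straight* if there is $\bar u\in\{0,1\}^n$ such that, on this interval,

$$\|\chi-(\bar u,0)\|\le0.01\qquad\text{and}\qquad\int\|u-\bar u\|\,dt\le0.02.$$

In a straight interval $a\le3/16$, and for each $i$ one of $z_i,y_i$ is nearly constant. Such an interval may be unbounded.

**Lemma 4.2** *Let $N=1+(3/\pi)\operatorname{turn}(\dot\chi)$. The half-line $t\ge0$ is the union of at most $2N$ straight intervals and at most $3N$ intervals of length $O(\ln n)$.*

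*Proof.* A constant path is straight, so assume that $a>0$. Divide the half-line into at most $N$ pieces in which the direction of $\dot\chi$ turns by at most $\pi/3$. Fix one piece. Along any one of its tangent directions, $\chi$ advances at no less than half its speed. Since $\chi$ is bounded, its arc length in the piece is finite.

We have $\min\{|u_i|,|v_i|\}\le2|w_i|$. Hence $\chi$ is always within $2a$ of a vertex in $\{0,1\}^n\times\{0\}$.

Take three successive points $\chi_1,\chi_2,\chi_3$ at which $a\le\kappa$, separated by arcs of lengths $\ell_1,\ell_2$. The angle condition gives

$$(\chi_2-\chi_1)^T(\chi_3-\chi_2)\ge\ell_1\ell_2/2.$$

On the other hand, any three vertices of a cube satisfy $(V_2-V_1)^T(V_3-V_2)\le0$, as is seen coordinate by coordinate. Choosing the nearest vertices,

$$\ell_1\ell_2/2\le4\kappa(\ell_1+\ell_2)+16\kappa^2,$$

which implies $\min\{\ell_1,\ell_2\}\le18\kappa$.

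It follows that the set $\{a\le\kappa\}$ is covered, within the piece, by two arcs of length at most $18\kappa$. One begins at its infimum, the other ends at its supremum, and each meets the set. Since the speed is $a$, the time spent with $\kappa/2\le a\le\kappa$ is at most 72.

Now take the two arcs for $\kappa=1/2000$. Each stays within $20\kappa=0.01$ of one vertex $(\bar u,0)$, and on it

$$\int\|u-\bar u\|\,dt\le2\int a\,dt\le36\kappa<0.02.$$

So both are straight. The rest of the piece consists of at most three intervals, where $1/2000<a\le3n$. Summing over dyadic ranges of $a$, their total length is $O(\ln n)$. □

Define

$$h(t)=\min\{t,\ \max\{0,-\ln\phi(t)\}\}.$$

Since $\phi\le1$ implies $a\le1/24$, Lemma 3.3 shows that $h$ is Lipschitz with constant 2. We shall see that $h$ governs the step length. The next lemma says that it is seldom small.

**Lemma 4.3** *For $\Lambda\ge\ln n$, the measure of $\{t\ge0;\ h(t)\le\Lambda\}$ has mean $O(nr\Lambda)$.*

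*Proof.* The times $t\le\Lambda$ contribute $\Lambda$. By Lemma 4.2 and (8), the times with $a>3/16$ contribute $O(nr\ln n)$ on average.

At the remaining times, $-\Lambda\le\ln\phi\le\ln(80n)$, and Lemma 3.3 gives

$$\frac14\le\frac{\|\dot f\|}{\phi}\le\Big|\frac{d}{dt}\ln\phi\Big|+\Big\|\frac d{dt}\frac f\phi\Big\|.$$

Integrate over these times. The first term contributes at most $\Lambda+\ln(80n)$ in each monotonicity interval of $\phi$. The second contributes at most $\operatorname{turn}(f)$. The result follows from (8). □

## 5 The homogeneous self-dual algorithm

We now return to the embedding (2). By Lemma 2.3, we may assume in all the proofs of this section that $|M_{ij}|\le1$.

**Theorem 5.1** *There is an absolute constant $C$ with the following property. For every skew-symmetric $M$ of rank $r>0$ and every $\sigma$, the neighborhood $\mathcal W(n^{-C})$ contains a polygonal line from $(e,e,1)$ to the limit of the central path, and the average number of its segments is $O(nr)$.*

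*Proof.* By Lemma 4.2 and (8), the half-line is divided into an average of $O(nr)$ intervals which are straight or have length $O(\ln n)$. In each of them and for each $i$, one of $z_i,y_i$ varies by a factor of at most $n^C$. For the short intervals this follows from Lemma 3.1(i). By Lemma 3.1(ii), the same is true of $x_i$ or $s_i$ on the central path.

Join the central points at the ends of each interval, using the limit point for $t=\infty$. Suppose that $\lambda\le x_i\le n^C\lambda$ at both ends, with $\lambda>0$. The linear inequalities $x_i\ge\lambda$ and $s_i\ge\mu/(n^C\lambda)$ hold at both ends, and hence on the segment. So $x_is_i\ge n^{-C}\mu$ there. The case of $s_i$ is symmetric. □

**Corollary 5.2** *The subspace layered least squares algorithm of [5], applied to the embedding from $(e,e,1)$, solves $(P)$ exactly, or certifies primal or dual infeasibility, in an expected $O(n^{5/2}r\ln n)$ iterations.*

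*Proof.* The embedding is the self-dual program

$$\min\ (n+1)\mu\quad\text{s. t.}\quad Mx+\mu\rho\ge0,\quad n+1-\rho^Tx\ge0,\quad x,\mu\ge0.$$

On $\mathcal F$ the second slack equals 1 and the normalized gap is $\mu$. Theorems 1.1 and 1.4 of [5] state that if a line with $k$ segments reaches $\mu=0$ inside the wide neighborhood with parameter $\gamma$, then their algorithm finds a strictly complementary solution in $O(kn^{3/2}\ln(n/\gamma))$ iterations. Apply Theorem 5.1. □

For Algorithm 2.1 we must also show that the ordinary predictor takes advantage of the straight parts of the path.

**Lemma 5.3** *Assume that $|M_{ij}|\le1$. There is an absolute constant $C_0\ge1$ such that every $(x,s,\mu)\in\mathcal F$ with $\delta\le1/2$ and $t=-\ln\mu\ge0$ satisfies*

$$4\|\hat x\hat s\|/\mu\le n^{C_0}\exp(-h(t)).$$

*Proof.* If $\phi>1$, use Lemma 2.2. Assume that $\phi\le1$, and call a quantity *small* if its norm is at most $n^C(\phi+\mu)$. Since $\phi+\mu\le2\exp(-h)$, it suffices to show that $\hat x\hat s/\mu$ is small.

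By (2), the vector

$$\Big(\frac{x-\mu e}{z},\frac{s-\mu e}{y}\Big)=\Big(\frac xz,\frac sy\Big)-(y,z)$$

belongs to $\Gamma_t$. Its norm is at most $n^C$, by Lemma 3.1 and $y=Mz+\mu z$. Multiply it by $I-D=\operatorname{diag}(v,u)$. By (7), $(I-P)(I-D)P=-\dot PP$. Hence

$$(vx/z,\ us/y)-(vy,\ uz)$$

is at a small distance from $\Gamma_t$. The second term is itself small, because $uz=g$ and $vy=Mg+\mu g+\mu z$ by (6).

Using Lemma 3.1(ii) again, we obtain a pair $x'$, $s'=Mx'$ of the form

$$x'=(v+q')x,\qquad s'=(u-q'')s,\qquad q',q''\text{ small}.$$

The equation $s\hat x+x\hat s=xs$ means that $\hat x=(v+q)x$ and $\hat s=(u-q)s$ for some $q$. By skew-symmetry, $(\hat x-x')^T(\hat s-s')=0$, that is,

$$\sum_i\frac{x_is_i}{\mu}(q_i-q'_i)(q_i-q''_i)=0.$$

Thus $q$ lies on the sphere with diameter $q'q''$ in a norm whose weights are in $[1/2,3/2]$. Hence $q$ is small. Finally,

$$\frac{\hat x\hat s}{\mu}=\frac{xs}{\mu}\big(w+(u-v)q-q^2\big),$$

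which is small. □

**Theorem 5.4** *For every skew-symmetric $M$ of rank $r>0$, the average number of iterations of Algorithm 2.1 over the matrices $M_\sigma$ is*

$$O\big(nr\,(\sqrt n\ln n+\ln\ln(1/\epsilon))\big).$$

*The Sonnevend curvature [19] of the whole central path, $\int_0^\infty\|\hat x\hat s/\mu\|^{1/2}dt$, has mean $O(n^{3/2}r\ln n)$.*

*Proof.* Let $T=\ln(1/\epsilon)$. By Lemmas 2.2 and 5.3, an iteration starting at $t$ advances by at least

$$H(t)=\max\{1/(2\sqrt n),\ h(t)-C_0\ln n\}.$$

This function is Lipschitz with constant 2, so the integral of $1/H$ over $[t,t+H(t)]$ is at least $(\ln3)/2$. The number of iterations is therefore at most $1+2\int_0^Tdt/H$.

Let $\Lambda_j=2^{j+1}C_0\ln n$. By Lemma 4.3, the set $\{h\le\Lambda_0\}$ contributes $O(n^{3/2}r\ln n)$ to the mean of the integral. On $\{\Lambda_j<h\le\Lambda_{j+1}\}$ we have $H\ge\Lambda_j/2$, so each such set contributes $O(nr)$. Since $h\le T$, only $O(\ln T)$ of them occur. This proves the first statement.

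The curvature integrand is at most $\sqrt n$ on $\{h\le\Lambda_0\}$ and at most $\exp(-h/4)$ elsewhere. The same decomposition now gives a convergent series, which proves the second statement. □

For integer data of length $L$, accuracy $\ln(1/\epsilon)=O(L)$ suffices for an exact solution [22]. The data then enter the bound only through $\ln L$.

## 6 A primal-only algorithm

The factor $\sqrt n$ in Theorem 5.4 comes from the short intervals. We remove it by following the symmetric path directly. The algorithm stores only $z$ and $t$ and works with the equation $\alpha Mz+z-z^{-1}=0$, as in the primal model of [11].

Its predictor keeps each component fixed or reduces it in proportion to $\mu$. Its corrector modifies the barrier outside a box, an idea used for regression problems in [8].

Let $\Pi$ be the projection onto $[0.9,1.1]^n$. Set

$$\tau_0=\frac1{100\sqrt n},\qquad\vartheta=\frac{c_0}n,\qquad l=1+\lceil\log_4(\sqrt n/\vartheta)\rceil,$$

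where $c_0>0$ is a small absolute constant. Given $z$, $t$ and $\bar u\in\{0,1\}^n$, the *trial* of a step $\tau$ computes

$$\bar z=z\exp(-\tau\bar u),\qquad\bar G=I+\bar Z\,(I+\exp(t+\tau)M)\,\bar Z,$$

$$q^0=e,\qquad q^{j+1}=\bar G^{-1}\big(\Pi q^j+(\Pi q^j)^{-1}\big),\quad j=0,\dots,l-1.\tag{9}$$

The step is *accepted* if $q^l\in[0.95,1.05]^n$ and $\|q^l-q^{l-1}\|\le\vartheta$.

**Algorithm 6.1** *Primal-only path following.*

$z:=e$, $\ t:=0$, $\ T:=\ln(1/\epsilon)$. If $\|M\|>\vartheta/(2\sqrt n)$, set instead $t:=\ln\big(\vartheta/(2\sqrt n\|M\|)\big)$.

REPEAT

1. Solve (5) at the current $(z,t)$, and round the solution to the nearest $\bar u\in\{0,1\}^n$.
2. By bisection on the multiples of $\tau_0$, find an accepted $\tau$ such that $t+\tau\ge T$ or $\tau+\tau_0$ is rejected.
3. $z:=\bar zq^l$, $\ t:=t+\tau$.

UNTIL $t\ge T$.

We scale $M$ so that $\|M\|=1$, which does not change the solutions of (1). The initial $t$ is then $-O(\ln n)$. Multiplying (3) by $(z(t)-e)^T$ gives $\|z(t)-e\|\le\alpha\|Me\|\le\vartheta/2$ at this initial value. Hence the algorithm starts with

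$$\|z/z(t)-e\|\le\vartheta.\tag{10}$$

A shift of $t$ amounts to a rescaling of $M$, so Lemmas 4.1 and 4.2 apply on the half-line beginning at the initial $t$.

**Lemma 6.2** *Assume (10). Then:*

i) *The solution computed in step 1 is within $1/4$ of $u(t)$.*

ii) *An accepted step preserves (10) and gives $z>0$ with $Mz\ge-\mu z$.*

iii) *If $\int_t^{t+\tau}\|u-\bar u\|_\infty\le0.03$, then $\tau$ is accepted. In particular, $\tau_0$ is accepted.*

*Proof.* i) Write $z=Qz(t)$ with $Q$ diagonal. The matrix used in step 1 is $Q(G+Q^{-2}-I)Q$, where $G$ is evaluated on the path. In operator norm $\|G^{-1}\|\le1$, and so the two inverses differ by $O(\vartheta)$. The right hand sides have norm $O(n)$ and differ by $O(n\vartheta)$. The error is therefore $O(c_0)$.

ii) In operator norm $\|\bar G^{-1}\|\le1$. The derivative of $q_i+q_i^{-1}$ is at most $1/4$ in absolute value on $[0.9,1.1]$. So (9) is a contraction with ratio $1/4$.

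If the step is accepted, the fixed point $q^*$ is within $\vartheta/3$ of $q^l$, and hence inside the box. Then $\bar zq^*$ solves (3) and equals $z(t+\tau)$. This proves (10). For the new values of $z$ and $\alpha$,

$$\bar Z(I+\alpha M)z=\Pi q^{l-1}+(\Pi q^{l-1})^{-1}-q^l>0,$$

which gives the inequality.

iii) The vector

$$\frac{z(t+\tau)}{\bar z}=\frac{z(t)}{z}\exp\Big(-\int_t^{t+\tau}(u-\bar u)\Big)$$

lies in $[0.96,1.04]^n$, and so it is the fixed point. The initial error is at most $0.04\sqrt n$, and the choice of $l$ ensures acceptance. For $\tau_0$, use $\|u-\bar u\|_\infty\le2\sqrt n$. □

**Theorem 6.3** *Let $M$ be skew-symmetric of rank $r$, scaled so that $\|M\|=1$. Algorithm 6.1 finds $z>0$ with $M_\sigma z\ge-\epsilon z$ in an average of $O(nr\ln^2n)$ iterations. Each iteration factors $O(\ln n+\ln\ln(1/\epsilon))$ matrices and solves $O(\ln n)$ systems with each.*

*Proof.* The cost of an iteration is that of the bisection.

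Call an interval *easy* if every trial contained in it is accepted. At most two iterations start in an easy interval, because the first one stops the algorithm or ends beyond its right endpoint minus $\tau_0$.

By Lemma 6.2, straight intervals are easy, since the rounding finds their vector $\bar u$. Intervals with $\int(1+\|u\|_\infty)\le0.03$ are also easy. So it suffices to show that the integral of $1+\|u\|_\infty$ over the short intervals of Lemma 4.2 has mean $O(nr\ln^2n)$.

Let $k$ be the least odd integer with $2^k\ge16\sqrt n$. The componentwise power $u^k$ has degree $O(kn)$, and so $\mathbb E\operatorname{turn}(u^k)=O(nr\ln n)$. Subdivide the short intervals into parts in which the unit vector $p=u^k/\|u^k\|$ turns by at most $1/8$. Both the number of parts and their total length have mean $O(nr\ln n)$.

Fix a part $\mathcal I$, and let $\bar p$ be the initial value of $p$. We have

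$$u_i=\|u\|_{2k}\operatorname{sign}(p_i)|p_i|^{1/k}.$$

Give index $i$ the weight $\bar p_i^2$. The indices with $|\bar p_i|<1/(8\sqrt n)$ or $|p_i-\bar p_i|>|\bar p_i|/2$ have total weight at most $5/64$. For every other index, $u_i$ has the sign of $\bar p_i$ and $|u_i|\ge\|u\|_{2k}/2$. Hence

$$\sum_i\bar p_i|\bar p_i|\,u_i\ge\Big(\frac{59}{128}-\frac5{64}\Big)\|u\|_{2k}\ge\frac13\|u\|_\infty.$$

Since $u=-d\ln z/dt$, integrating and using Lemma 3.1(i) gives

$$\int_{\mathcal I}\|u\|_\infty\,dt\le3(|\mathcal I|+\ln2n).$$

Summing over the parts completes the proof. □

## 7 Lower bounds and biased signs

The average cost of an infeasible start can be superlinear in $n$. In the construction below the constraints take effect one after another, like successive deep cuts, and the path must optimize again many times.

**Theorem 7.1** *Let $n=4q+1$ with $q\ge1$, and let $0<\gamma\le1$. There are a linear program with $m=d=2q$ and an $\epsilon>0$ such that the least number of segments needed to go from $\mu=1$ to $\mu\le\epsilon$ inside $\mathcal W(\gamma)$ has mean $\Omega(n^{3/2})$. There is a skew-symmetric matrix for which the same statement holds with $\Omega(n^2)$. The implied constants are absolute.*

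*Proof.* **The matrix.** Order the indices so that 1 is the homogenizing variable. For $j=1,\dots,q$, let $4j-2,4j-1$ be rows of $A$, called *pair $j$*, and let $4j,4j+1$ be columns.

Let $N$ be the matrix (1) of a generic linear program, or a generic skew-symmetric matrix in the second case. Let $B$ be the identity, except for the blocks

$$\begin{pmatrix}1&1\\-\beta^j&\beta^j\end{pmatrix}$$

on the pairs. For small $\beta>0$ define

$$M=\Lambda B^TNB\Lambda,\qquad\Lambda=\operatorname{diag}(\lambda,\lambda^2,\dots,\lambda^n),\qquad\lambda=\beta^n.$$

This preserves the form (1), and $|M_{ij}|\le1$. Until the final count, constants may depend on $n,N,\gamma$, but not on $\beta$. The symbol $\asymp$ means equality up to such constants.

**Subproblems.** Fix $k=4l+1$ with $1\le l\le q$. Consider the sets $S\subset\{1,\dots,k\}$ containing $k$. In the first case we require $S$ to contain 1 and equally many rows and columns. In the second we require $|S|$ to be odd. Let $\zeta$ and $\omega=B^TNB\zeta$ solve

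$$\zeta_k=1,\qquad\omega_i=0\ \ (i\in S,\ i\ne k),\qquad\zeta_i=0\ \ (i\notin S).\tag{11}$$

Skew-symmetry gives $\omega_k=0$. By genericity, the same system with $B=I$ is nonsingular, and all the components not forced to vanish are nonzero.

Put $\xi=B\zeta$ and $\eta=N\xi$. On pair $j$, with indices $i,i'$,

$$\zeta_i,\zeta_{i'}=\tfrac12(\xi_i\mp\beta^{-j}\xi_{i'}),\qquad\omega_i,\omega_{i'}=\eta_i\mp\beta^j\eta_{i'}.\tag{12}$$

The equations (11) for this pair are:

- $\eta_i=\eta_{i'}=0$, if both members are in $S$;
- $\xi_i=\xi_{i'}=0$, if neither is in $S$;
- $\xi_{i'}=\mp\beta^j\xi_i$ and $\eta_i=\pm\beta^j\eta_{i'}$, if exactly one is in $S$, with the upper signs for $i\in S$.

As $\beta\to0$, the system in $\xi$ tends to the generic system with $B=I$, each lone member $i'$ being replaced by $i$. By (12), the first $k$ components of $\zeta+\omega$ are nonzero for small $\beta$.

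Say that $\sigma$ *selects* $S$ if its first $k$ components equal $\pm\operatorname{sign}(\zeta+\omega)$. This has probability $2^{1-k}$. For given $k$, a vector $\sigma$ selects at most one set. Indeed, for two such solutions all terms of $\zeta^T\omega'+\zeta'^T\omega=0$ have the same sign, which forces equal supports.

If exactly one member of pair $j$ is in $S$, then the nonzero components on the pair are $\xi_i$ and $\pm2\beta^j\eta_{i'}$. Call the pair *good* if these have the same sign. With the rest of $S$ fixed, exactly one of the two choices of the member is good.

**A good pair forces a new segment.** Let $\sigma$ select $S$, with $\sigma_k=1$ without loss of generality. Let pair $j$ be good, and rename its members so that $h\in S$ and $i\notin S$. For $\nu\in[\lambda,1]$, replace the equations $\zeta_i=0$ and $\omega_h=0$ in (11) by

$$\sigma_i\zeta_i=c_1\min\{1,\nu/\beta^j\},\qquad\sigma_h\omega_h=c_1\nu.$$

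This changes the right hand side of the system in $\xi$ by $O(c_1\nu)$. For a small constant $c_1>0$, (12) shows that the other nonzero components keep their signs and that $\sigma_i\omega_i\asymp\nu+\beta^j$. From $\zeta^T\omega=0$ we get $\omega_k=O(\nu)$.

Set $\mu=\lambda^{2k}\nu$ and $\bar x=\lambda^k\Lambda^{-1}\sigma\zeta$. Since $\zeta=O(\beta^{-q})$, we have $0\le\bar x\le e$. Since $\omega$ is bounded,

$$M_\sigma\bar x=\lambda^k\Lambda\sigma\omega\ge-O(\mu)e.$$

So there is a vector $\bar s=M_\sigma\bar x+O(\mu)e\ge0$ with $\bar x_i\bar s_i\ge\lambda^{2k}\zeta_i\omega_i\asymp\mu$.

For any $(x,s,\mu)\in\mathcal W(\gamma)$, Lemma 2.4 gives $\bar x_is_i=O(\mu)$ and $\bar s_ix_i=O(\mu)$. Together with $x_is_i\ge\gamma\mu$, this yields

$$x_i\asymp\bar x_i\asymp\lambda^{k-i}\min\{1,\nu/\beta^j\}.\tag{13}$$

No segment can cover the window $\nu\in[\beta^{j+1/3},\beta^{j-1/3}]$. On such a segment $x_i$ would be affine in $\nu$, and interpolation between the ends would give $x_i=O(\beta^{1/3})\lambda^{k-i}$ at $\nu=\beta^j$. This contradicts (13) for small $\beta$.

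**The count.** The windows for different $(k,j)$ are disjoint intervals of $\mu$. In the first case, for each $l\le q$ and $j\le l$, pair $j$ is good in

$$\sum_p\binom{2l-2}p\binom{2l-1}p=\binom{4l-3}{2l-2}$$

sets. The mean number of windows which force a new segment is therefore at least

$$\sum_{l=1}^ql\binom{4l-3}{2l-2}2^{-4l}=\Omega(n^{3/2}).$$

In the second case pair $j$ is good in $2^{k-4}$ sets, and the mean is at least $\sum_ll/8=\Omega(n^2)$. □

With $\gamma=1/2$, these bounds apply to the predictor segments of Algorithm 2.1.

They also apply to Algorithm 6.1, for sufficiently small $\epsilon$. By (13) and Lemma 3.1(ii), both $z_i$ and $y_i$ fall by a factor $O(\beta^{1/3})$ across a window. By Lemma 3.1(i), both then fall by such a factor over any step containing the window. But an accepted step keeps one of them nearly constant. Thus for skew-symmetric systems the quadratic order in Theorem 6.3 is sharp up to the factor $\ln^2n$.

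**Biased signs.** Our upper bounds use the equal weights of all sign vectors. The last theorem shows that a comparable result for a biased coin would settle the randomized form of Smale's ninth problem [18]. The proof uses the series-parallel amplification of Moore and Shannon [15]. We count arithmetic operations and comparisons on real numbers.

**Theorem 7.2** *Fix a rational $p\in(1/2,1)$. Suppose that an algorithm solves every problem $(P)$, and that for all data its expected number of operations is polynomially bounded in $n$ when each inequality is independently kept with probability $p$ and reversed otherwise. Then there is an always correct randomized algorithm which solves every problem $(P)$ in an expected number of operations polynomial in $n$.*

*Proof.* Choose an integer $k=O(\ln n)$, with a constant depending on $p$, such that

$$(2-2p)^k+\exp(-(2p)^k)\le1/(2n).$$

For each of the $n-1$ inequalities $\ell(\xi)\ge0$ of $(P)$, introduce $2^k$ variables $\theta_j$ with $\sum_j\theta_j=\ell(\xi)$. Replace the inequality by $k$ copies of each inequality $\theta_j\ge0$.

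The new variables determine $\xi$, and they range over an affine space. Choose some of them as coordinates on this space, and take one copy of each of their inequalities as sign constraints. This gives a problem of the form $(P)$, of polynomial size, by Gaussian elimination.

Now reverse its inequalities at random. For a given $\ell$, the probability that some $\theta_j$ has all its copies reversed is at most $(2-2p)^k$. The probability that no $\theta_j$ has all its copies kept is at most $\exp(-(2p)^k)$. If neither event occurs, each $\theta_j$ ranges over $\{0\}$ or $[0,\infty)$, and at least one ranges over $[0,\infty)$. The condition on $\xi$ is then exactly $\ell(\xi)\ge0$.

With probability at least $1/2$ this holds for all $\ell$, and it can be checked from the signs alone. Sample until it holds, and run the given algorithm. The conditioning at most doubles its expected number of operations, and its answer solves the original problem. □

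## References

[1] I. Adler, *The expected number of pivots needed to solve parametric linear programs and the efficiency of the self-dual simplex method*, technical report, University of California, Berkeley, 1983.

[2] I. Adler, R. M. Karp and R. Shamir, *A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps*, Journal of Complexity, 3 (1987), pp. 372–387.

[3] I. Adler and N. Megiddo, *A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension*, Journal of the ACM, 32 (1985), pp. 871–895.

[4] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry, 2 (2018), pp. 140–178.

[5] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

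[6] K. M. Anstreicher, J. Ji, F. A. Potra and Y. Ye, *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Mathematics of Operations Research, 24 (1999), pp. 176–192.

[7] P. A. Beling and S. Verma, *A probabilistic analysis of a measure of combinatorial complexity for the central curve*, Mathematical Programming, 87 (2000), pp. 177–187.

[8] S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li, *An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time*, Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.

[9] J.-P. Dedieu, G. Malajovich and M. Shub, *On the curvature of the central path of linear programming theory*, Foundations of Computational Mathematics, 5 (2005), pp. 145–171; arXiv:math/0312083.

[10] J. Dunagan, D. A. Spielman and S.-H. Teng, *Smoothed analysis of interior-point algorithms: condition number*, arXiv:cs/0302011.

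[11] C. C. Gonzaga and M. Cardia, *Properties of the central points in linear programming problems*, Numerical Algorithms, 35 (2004), pp. 185–204.

[12] M. Haimovich, *The simplex algorithm is very good! On the expected number of pivot steps and related properties of random linear programs*, technical report, Columbia University, 1983.

[13] N. Megiddo, *On the expected number of linear complementarity cones intersected by random and semi-random rays*, Mathematical Programming, 35 (1986), pp. 225–235.

[14] S. Mizuno, M. J. Todd and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[15] E. F. Moore and C. E. Shannon, *Reliable circuits using less reliable relays*, Journal of the Franklin Institute, 262 (1956), pp. 191–208.

[16] C. Roos, T. Terlaky and J. P. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, John Wiley & Sons, Chichester, 1997.

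[17] S. Smale, *On the average number of steps of the simplex method of linear programming*, Mathematical Programming, 27 (1983), pp. 241–262.

[18] S. Smale, *Mathematical problems for the next century*, Mathematical Intelligencer, 20 (1998), pp. 7–15.

[19] G. Sonnevend, J. Stoer and G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Mathematical Programming, 52 (1991), pp. 527–553.

[20] M. J. Todd, *Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems*, Mathematical Programming, 35 (1986), pp. 173–192.

[21] M. J. Tsatsomeros, *Principal pivot transforms: properties and applications*, Linear Algebra and its Applications, 307 (2000), pp. 151–165.

[22] Y. Ye, M. J. Todd and S. Mizuno, *An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm*, Mathematics of Operations Research, 19 (1994), pp. 53–67.

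[23] Y.-B. Zhao and D. Li, *On a new homotopy continuation trajectory for nonlinear complementarity problems*, Mathematics of Operations Research, 26 (2001), pp. 119–146.
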